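# KUHN-TUCKER POINTS OVER DEFINABLE SETS WITHOUT CANONICAL PERTURBATIONS: PROTO-DIFFERENTIABILITY OUTSIDE INFINITE CODIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved that the generalized Kuhn-Tucker points of a composite problem over polyhedral sets are proto-differentiable in the parameters, provided these include a full set of canonical perturbations. Here the parameterization is arbitrary, and the sets are any closed convex sets definable in an o-minimal structure. Exceptions then occur, and we measure how rare they are. Let $r\ge2$. Whatever the derivatives of the Lagrangian of order below $r$ may be at a Kuhn-Tucker point, almost every choice of those of order $r$ guarantees proto-differentiability there for all $\mathcal C^r$ data. With $d$ parameters, $n$ variables and $m$ multipliers, the exceptional $r$-jets of the Lagrangian have codimension at least $d+n+m+r-1$. This is optimal when $d\ge1$ and the sets have interior. For polyhedral sets, a quadratic dual term and almost all third derivatives, two extended linear-quadratic programs give the proto-derivative. When the outer function is definable, locally optimal solutions are also proto-differentiable outside infinite codimension. No constraint qualification is assumed.

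**Keywords:** Sensitivity analysis, proto-derivatives, degenerate parameterizations, sufficiency of jets, o-minimal structures.

## 1. Introduction

The problems to be studied depend on a parameter $w\in\mathbb R^d$ and have the composite form used in [1]:

$$(\mathcal P(w))\qquad \text{minimize } f(w,x)+h(F(w,x)) \text{ over } x\in X,\qquad h(u)=\sup_{y\in Y}\{y\cdot u-g(y)\}.$$

The functions $f,F,g$ are at least $\mathcal C^2$. Usually $g$ is convex, but our proofs do not need this. The sets $X\subset\mathbb R^n$ ($n\ge1$) and $Y\subset\mathbb R^m$ are nonempty, closed, convex and *definable* in a fixed o-minimal expansion of the real field [2], [3]. This allows polyhedra, the second-order, semidefinite and copositive cones, and the exponential cone. We do not assume that $f$ and $F$ are definable.

Write $p=(w,x)$, $z=(x,y)$, $q=(w,x,y)$, $Z=X\times Y$ and $l=n+m$, and put

$$L(q)=f(w,x)+y\cdot F(w,x)-g(y),\qquad G=(\nabla_xL,-\nabla_yL).$$

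**Definition 1.** *The Kuhn-Tucker mapping is $S(w)=\{z\mid -G(w,z)\in N_Z(z)\}$. A set-valued mapping $S$ is proto-differentiable* [4] *at $\bar q\in\operatorname{gph}S$ if the sets $(\operatorname{gph}S-\bar q)/t$ converge as $t\downarrow0$. The limit is the graph of the proto-derivative $S'$.*

Theorem 3 of [1] establishes this property for polyhedral $X$ and $Y$, and identifies $S'$ with the Kuhn-Tucker mapping of an extended linear-quadratic program. It requires $n+m$ additional parameters $(v,u)$, entering as $f-v\cdot x$ and $F-u$. These make the parameterization *ample* [5], which in our notation means that $\nabla_wG(\bar q)$ has rank $l$. Without ampleness, either conclusion can fail.

**Example 1.** Let $\theta\ge0$ be a $\mathcal C^\infty$ function on $\mathbb R$ whose zeros are $0$ and the points $2^{-j}$, $j\ge1$. All its derivatives vanish at $0$. For the unconstrained problem with $f=\frac13x^3+x\theta(w)$, the graph of $S$ consists of the origin and the points $(2^{-j},0)$. Its dilations do not converge.

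**Example 2.** Minimize $\frac12x^2$ subject to $x^2-w^2=0$. At $\bar q=(0,0,-\frac12)$ the Hessian of $L$ vanishes, so the auxiliary problem of [1] accepts every direction. The actual proto-derivative is described by $x'y'=0$ and $x'^2=w'^2$.

Our aim is to show that the first failure is confined to data of infinite codimension, and that the second is repaired by using higher derivatives. The principal result, Theorem 1, contains the theorem of [1]. It allows any degeneracy in the Taylor terms of $L$ of degree below $r$, and excludes only a lower-dimensional set of terms of degree $r$.

We first describe the candidates for the derivative. Set

$$\Omega=\operatorname{gph}N_Z,\qquad \Theta(q)=(z,-G(q)).$$

Then $\Omega$ is closed and definable, and $\operatorname{gph}S=\Theta^{-1}(\Omega)$.

**Definition 2.** *For $\bar q\in\operatorname{gph}S$ and $r\ge2$, the cone $D_r$ consists of the vectors $q'$ for which there are $t_j\downarrow0$ and $q_j'\to q'$ with*

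$$\operatorname{dist}(\Theta(\bar q+t_jq'_j),\Omega)=o(t_j^{r-1}).$$

With $T_\Omega$ denoting the contingent cone, it is immediate that

$$\limsup_{t\downarrow0}\frac{\operatorname{gph}S-\bar q}{t}\subset D_r\subset\dots\subset D_2=\{q'\mid\nabla\Theta(\bar q)q'\in T_\Omega(\Theta(\bar q))\}.\tag{1.1}$$

**Proposition 1.** *Let $X$ and $Y$ be polyhedral. Then $q'=(w',z')$ belongs to $D_2$ if and only if*

$$-\nabla G(\bar q)q'\in N_{Z_1}(z'),\qquad Z_1=T_Z(\bar z)\cap G(\bar q)^\perp.\tag{1.2}$$

*When $L$ is $\mathcal C^3$, it belongs to $D_3$ if and only if, in addition, some $q''=(w'',z'')$ satisfies*

$$-\nabla G(\bar q)q''-\nabla^2G(\bar q)[q',q']\in N_{Z_2}(z''),\qquad Z_2=T_{Z_1}(z')\cap(\nabla G(\bar q)q')^\perp.\tag{1.3}$$

**Proof.** We use the reduction lemma [6, Lemma 2E.4]: if $C$ is polyhedral, $v\in N_C(z)$ and $K=T_C(z)\cap v^\perp$, then $\operatorname{gph}N_C-(z,v)$ and $\operatorname{gph}N_K$ agree near the origin.

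Put $\Omega_i=\operatorname{gph}N_{Z_i}$, $\bar\omega=\Theta(\bar q)$, $A=\nabla\Theta(\bar q)$ and $\omega'=Aq'$. Near the origin $\Omega-\bar\omega$ agrees with the cone $\Omega_1$, which proves the first assertion. For $q'\in D_2$, the set $\Omega_1-\omega'$ likewise agrees with $\Omega_2$. With $b=\nabla^2\Theta(\bar q)[q',q']$, condition (1.3) says that $\omega''=Aq''+b\in\Omega_2$.

If this holds, then $\bar\omega+t\omega'+\frac12t^2\omega''$ lies in $\Omega$ for small $t>0$. It differs from $\Theta(\bar q+tq'+\frac12t^2q'')$ by $o(t^2)$, so $q'\in D_3$.

Conversely, $q'\in D_3$ yields points $Aq_j'+\frac12t_jb+o(t_j)\in\Omega_1$ converging to $\omega'$. Subtracting $\omega'$ and dividing by $t_j/2$ shows that $b\in\operatorname{cl}(\Omega_2-\operatorname{rge}A)$. The set $\Omega_2-\operatorname{rge}A$ is a finite union of polyhedral cones and is therefore closed. This gives $q''$. □

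Each $Z_i$ is a product $X_i\times Y_i$ of polyhedral cones. Condition (1.2) is the Kuhn-Tucker condition of the auxiliary problem of [1], whose Lagrangian is $\frac12\nabla^2L(\bar q)[q',q']$ on $X_1\times Y_1$. Condition (1.3) is that of a *second auxiliary problem*, with Lagrangian

$$\tfrac12\nabla^2L(\bar q)[q'',q'']+\nabla^3L(\bar q)[q',q',q'']\quad\text{on }X_2\times Y_2.$$

This is an extended linear-quadratic program with the same matrices as the first.

We shall use the following facts from [2], [3].

- First-order formulas in definable sets describe definable sets. A definable family of nonempty sets has a definable selection.
- A bounded definable function of $t>0$ has a limit as $t\downarrow0$.
- Definable mappings do not raise dimension. If the nonempty fibers of a definable mapping on $A$ have dimension at most (respectively, exactly) $j$, then $\dim A$ is at most (respectively, exactly) $j$ plus the dimension of the image.
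- For nonempty definable $A$, one has $\dim(\operatorname{cl}A\setminus A)<\dim A$.
- A definable subset of $\mathbb R^k$ has dimension less than $k$ exactly when it has no interior. It is then nowhere dense and of measure zero, and we call it *thin*. The discontinuities of a definable mapping on an open set form a thin set.
- Every definable set has a finite Whitney stratification by definable $\mathcal C^1$ manifolds.

## 2. Jets and sensitivity

There are two natural conventions for $g$, and we treat them together.

- If $g$ is *free*, the data are $(f,F,g)$, and we put $\Lambda=L$ and $\nu=d+n+m$.
- If $g$ is *fixed*, it is a given definable $\mathcal C^2$ function, such as $g=0$ in conic programming. The data are then $(f,F)$, and we put $\Lambda=f+y\cdot F$ and $\nu=d+n$.

Let $\mathcal L_r$ be the space of polynomials of total degree at most $r$ of the form $a(p)+y\cdot B(p)-e(y)$, with $e=0$ when $g$ is fixed. Let $\mathcal H_r$ consist of its members that are homogeneous of degree $r$. The *$r$-jet* of $\mathcal C^r$ data at $\bar q$ is the pair $(\bar q,P)$, where $P\in\mathcal L_r$ is the Taylor polynomial of $\Lambda(\bar q+\cdot)$. The jets form the space

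$$J_r=\mathbb R^{d+l}\times\mathcal L_r=J_{r-1}\times\mathcal H_r.$$

The component in $\mathcal H_r$ records the $r$th derivative of $f+\bar y\cdot F$, the $(r-1)$st derivative of $F$, and, if $g$ is free, the $r$th derivative of $g$. The *model* of a jet is the Kuhn-Tucker system with $\Lambda(q)=P(q-\bar q)$.

**Definition 3.** *An $r$-jet is sufficient if, for all $\mathcal C^r$ data having this jet, the sets $(\operatorname{gph}S-\bar q)/t$ converge as $t\downarrow0$ to one and the same limit.*

Every extension of a sufficient jet is sufficient. A jet with $\bar q\notin\operatorname{gph}S$ is sufficient, with empty limit.

We start with the transversal case. Call a 2-jet *critical* if $\Theta(\bar q)\in\Omega$ and $\nabla\Theta(\bar q)^*\eta=0$ for some nonzero $\eta$ in the limiting normal cone $N_\Omega(\Theta(\bar q))$.

**Proposition 2.** *A noncritical 2-jet is sufficient, with limit $D_2$ when $\bar q\in\operatorname{gph}S$. No ample 2-jet is critical. The critical jets form a definable set of codimension at least $\nu+1$ in $J_2$.*

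**Proof.** For a noncritical jet with $\bar q\in\operatorname{gph}S$, the metric regularity criterion [7, Example 9.44] gives a constant $\kappa$ such that

$$\operatorname{dist}(q,\operatorname{gph}S)\le\kappa\operatorname{dist}(\Theta(q),\Omega)\quad\text{for } q \text{ near }\bar q.$$

If $q'\in D_2$, the bounded definable function $t^{-1}\operatorname{dist}(\Theta(\bar q)+t\nabla\Theta(\bar q)q',\Omega)$ has lower limit $0$, hence limit $0$. Thus $\operatorname{dist}(\bar q+tq',\operatorname{gph}S)=o(t)$. With (1.1), this proves the first assertion.

For $\eta=(a,b)$, the equation $\nabla\Theta(\bar q)^*\eta=0$ reads $\nabla G(\bar q)^*b=(0,a)$. A nonzero solution has $b\ne0$, which ampleness rules out.

For the dimension count, take a Whitney stratification of $\Omega$. A regular normal is orthogonal to the stratum through its base point. By Whitney's condition (a), so is a limiting normal. Hence $\operatorname{gph}N_\Omega$ lies in finitely many normal bundles, each of dimension $2l$ (compare [8]). The set of $(z,v,a,b)\in\operatorname{gph}N_\Omega$ with $|b|=1$ therefore has dimension at most $2l-1$.

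A jet is critical exactly when, for some such quadruple,

$$\bar z=z,\qquad -G(\bar q)=v,\qquad \nabla^2L(\bar q)(0,b_x,-b_y)=(0,a).$$

For a given quadruple, these are affine conditions on the base point, the linear terms of $P$ and the quadratic terms of $P$, respectively. The first two have rank $l$ each. The third has rank at least $\nu$. Indeed, for free $g$ the Hessian is an arbitrary symmetric matrix. For fixed $g$ its $pp$ and $py$ blocks are arbitrary, so the $p$-component of the left side can take any value. The codimension is thus at least $2l+\nu-(2l-1)$. □

At a critical jet this regularity estimate is unavailable. We shall instead regard the Taylor remainder as a small, point-dependent change in the highest coefficients of the model. Representations by polynomials with variable coefficients have been used in determinacy theory, for instance by Selby [9]. The next proposition shows that, for most coefficients, such a change does not affect the limit of the dilations.

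**Proposition 3.** *Let $\Gamma(\lambda,c)\subset\mathbb R^k$ be a definable family of sets, with $\lambda$ in a Euclidean space and $c$ in a Euclidean space $\mathcal V$. Let $W\subset\mathbb R^k$ be definable. There is a definable set $E$ of pairs $(\lambda,c)$, whose section at every $\lambda$ is thin in $\mathcal V$, with the following property.*

*Let $(\lambda,c)\notin E$. Let $\gamma:\mathbb R^k\to\mathcal V$, not necessarily definable, have continuous restrictions to $W$ and to its complement, and satisfy $\gamma(q)\to\gamma(0)=0$ as $q\to0$. Then the set $\Gamma^\gamma=\{q\mid q\in\Gamma(\lambda,c+\gamma(q))\}$ satisfies*

$$\lim_{t\downarrow0}\Gamma^\gamma/t=T:=\limsup_{t\downarrow0,\ c'\to c}\Gamma(\lambda,c')/t.\tag{2.1}$$

**Proof.** For $t>0$, $a\in\mathbb R^k$ and $\varepsilon\in\mathbb R$, consider the points $\zeta$ with $t\zeta\in\Gamma(\lambda,c)$ and $|\zeta-a|<\varepsilon$. When there are any, select one, definably in all the variables, and put

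$$\sigma_\lambda(t,c,a,\varepsilon)=(i,\zeta),\qquad i=1\text{ if }t\zeta\in W,\quad i=2\text{ if }t\zeta\notin W.$$

When there are none, put $\sigma_\lambda=(0,0)$.

Let $k_1=\dim\mathcal V+k+1$. The discontinuity set $\Delta_\lambda$ of $\sigma_\lambda$ lies in $\{t>0\}$ and has dimension at most $k_1$. By the inequality for $\operatorname{cl}\Delta_\lambda\setminus\Delta_\lambda$, the set

$$R_\lambda=\{(c,a,\varepsilon)\mid(0,c,a,\varepsilon)\in\operatorname{cl}\Delta_\lambda\}$$

has dimension less than $k_1$. Let $E$ consist of the $(\lambda,c)$ for which the section of $R_\lambda$ at $c$ has interior points. This set is definable. Its sections are thin, since otherwise some $R_\lambda$ would have dimension $k_1$.

Fix $(\lambda,c)\notin E$. The inclusion $\limsup\Gamma^\gamma/t\subset T$ holds because $\gamma(t\zeta)\to0$ uniformly for bounded $\zeta$.

For the inner limit, take $\zeta_0\in T$ and $\varepsilon_0>0$. The pairs $(a,\varepsilon)$ with $|a-\zeta_0|<\varepsilon<\varepsilon_0$ form a nonempty open set, so one of them has $(c,a,\varepsilon)\notin R_\lambda$. Then $\sigma_\lambda(\cdot,\cdot,a,\varepsilon)$ is continuous on $(0,\delta)\times B$, for some $\delta>0$ and some closed ball $B$ of positive radius about $c$. The index $i$ is constant on this connected set, and it is not $0$, because $\zeta_0\in T$.

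We thus have a continuous selection $\zeta(t,c')\in\Gamma(\lambda,c')/t$ within $2\varepsilon_0$ of $\zeta_0$. The points $t\zeta(t,c')$ lie either all in $W$ or all outside it. For every sufficiently small $t$, the mapping

$$c'\mapsto c+\gamma(t\zeta(t,c'))$$

is therefore continuous from $B$ into $B$. By Brouwer's theorem it has a fixed point $c'$, and then $\zeta(t,c')\in\Gamma^\gamma/t$. As $\varepsilon_0$ was arbitrary, $\zeta_0\in\liminf\Gamma^\gamma/t$. □

We come to the principal result.

**Theorem 1.** *Under either convention for $g$, there are definable sets $\Sigma_r\subset J_r$, $r=2,3,\dots$, with $\Sigma_{r+1}$ truncating into $\Sigma_r$, such that the following hold.*

(a) *Every jet outside $\Sigma_r$ is sufficient. Thus, if the data are $\mathcal C^r$ and their $r$-jet at $\bar q\in\operatorname{gph}S$ is not in $\Sigma_r$, then $S$ is proto-differentiable at $\bar q$, with the same derivative as the model. Moreover,*

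$$\{q'\in D_r\mid(w',x')\ne0\}\subset\operatorname{gph}S'\subset D_r.\tag{2.2}$$

*If in addition $X$ and $Y$ are polyhedral and $g$ is a polynomial of degree at most two, then $\operatorname{gph}S'=D_r$.*

(b) *For every $(r-1)$-jet, the elements of $\mathcal H_r$ that extend it to a jet in $\Sigma_r$ form a thin set.*

(c) *No ample jet belongs to $\Sigma_r$. If the parameterization is ample at $\bar q\in\operatorname{gph}S$, then $\operatorname{gph}S'=D_2$.*

(d) *The codimension of $\Sigma_r$ in $J_r$ is at least $\nu+r-1$.*

(e) *Suppose that $g$ is free, $d\ge1$ and $\operatorname{int}Z\ne\emptyset$. Then* (d) *is optimal: a definable set containing the $r$-jets of all $\mathcal C^\infty$ data at their points of non-proto-differentiability has codimension at most $d+n+m+r-1$.*

**Proof.** *Step 1: interpolation.* For $p\ne0$ let $\mu(\xi)=p\cdot\xi/|p|^2$. For a vector $a$ of the same size as $p$, define

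$$K[p;a](\xi)=\mu(\xi)^{r-1}\,a\cdot\xi-\tfrac{r-1}{r}(a\cdot p)\,\mu(\xi)^r.$$

This form has degree $r$, its gradient at $\xi=p$ is $a$, and its coefficients are $O(|a|\,|p|^{1-r})$. For $q=(p,y)$ and $b\in\mathbb R^m$, put

$$H[q;a,b](\xi,\eta)=\mu(\xi)^{r-1}\,b\cdot\eta+K\big[p;\,a-(r-1)(b\cdot y)p/|p|^2\big](\xi).$$

Then $H=H[q;a,b]$ belongs to $\mathcal H_r$, and for a constant $C$,

$$\nabla H(q)=(a,b),\qquad \|H\|\le C|p|^{1-r}\big(|a|+|b|+|b|\,|y|/|p|\big).\tag{2.3}$$

*Step 2: sufficiency.* For $\lambda\in J_{r-1}$ and $c\in\mathcal H_r$, let $\Gamma(\lambda,c)$ be the Kuhn-Tucker graph of the model of $(\lambda,c)$, translated by $-\bar q$. This is a definable family. Proposition 3, with $W=\{p=0\}$, gives a set $E_r\subset J_r$.

Consider $\mathcal C^r$ data with jet $(\bar q,P)=(\lambda,c)\notin E_r$. Expand $f+\bar y\cdot F$ to order $r$, $F$ to order $r-1$, and $g$, if it is free, to order $r$. We obtain

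$$\Lambda(\bar q+q)-P(q)=\alpha(p)+y\cdot\beta(p)-\tau(y),\tag{2.4}$$

where $\tau=0$ for fixed $g$, and

$$\nabla\alpha=o(|p|^{r-1}),\qquad\beta=O(|p|^r),\qquad\nabla\beta=O(|p|^{r-1}),\qquad\nabla\tau=o(|y|^{r-1}).$$

Define $\gamma(q)\in\mathcal H_r$ by

$$\gamma(q)(\xi,\eta)=H\big[q;\,\nabla\alpha(p)+\nabla\beta(p)^*y,\ \beta(p)\big](\xi,\eta)-K[y;\nabla\tau(y)](\eta).$$

The first term is read as $0$ when $p=0$, and the second as $0$ when $y=0$.

The second term is continuous in $y$, including at $y=0$. The first is continuous off $W$. By (2.3), its norm near the origin is at most a constant times $|\nabla\alpha(p)|\,|p|^{1-r}+|p|+|y|$. Hence $\gamma$ meets the requirements of Proposition 3.

At the point $q$, the polynomial $\gamma(q)$ has the same gradient as the remainder (2.4). The Kuhn-Tucker conditions at a point involve the data only through that gradient, so

$$\operatorname{gph}S-\bar q=\Gamma^\gamma.$$

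The dilations therefore converge to the set $T$ in (2.1), which depends only on the jet. Thus every jet outside $E_r$ is sufficient.

*Step 3: the derivative.* Keep the jet outside $E_r$, suppose $\bar q\in\operatorname{gph}S$, and let $q'\in D_r$ have $p'\ne0$. Write $G_P$ for the mapping $G$ of the model. By (2.4), $G(q)-G_P(q)=o(|q-\bar q|^{r-1})$. Hence there are points $q_j=\bar q+t_jq_j'$, with $t_j\downarrow0$ and $q'_j\to q'$, whose images under the model's $\Theta$ are within $o(t_j^{r-1})$ of points $(z_j,v_j)\in\Omega$.

Replace the $z$-component of $q_j$ by $z_j$. Since $r\ge2$ and $G_P$ is locally Lipschitz, we still have $q_j'\to q'$, and

$$(\rho_j^x,\rho_j^y):=-G_P(q_j)-v_j=o(t_j^{r-1}).$$

Put $H_j=H[t_jq_j';(0,\rho_j^x),-\rho_j^y]$. Because $p'\ne0$, (2.3) gives $H_j\to0$. It also gives $-G_{P+H_j}(q_j)=v_j$, so that $t_jq'_j\in\Gamma(\lambda,c+H_j)$. Hence $q'\in T$.

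*Step 4: assertions* (a)–(d). Let $\Sigma_2$ consist of the critical jets in $E_2$. For $r>2$, let $\Sigma_r$ consist of the jets in $E_r$ that truncate into $\Sigma_{r-1}$. Then (b) holds, and (c) follows from Proposition 2. That proposition gives (d) for $r=2$, and by (b) each further order raises the lower bound on the codimension by one.

If a jet is outside $\Sigma_r$, then either its 2-jet is noncritical or its $s$-jet is outside $E_s$ for some $2\le s\le r$. In both cases it is sufficient. Formula (2.2) follows from (1.1) together with Proposition 2 or Step 3, since $D_r\subset D_s$.

Finally, let $Z$ be polyhedral and $g$ of degree at most two, and take $q'=(0,0,y')\in D_r$. The mapping $\Theta$ is affine in $y$. By (1.2) and the reduction lemma, $\bar q+tq'\in\operatorname{gph}S$ for small $t>0$. This completes (a).

*Step 5: assertion* (e). Let $\mathcal U\subset\mathcal L_r$ be spanned by the $l$ coordinates of $z$ and the monomials

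$$x_1^2,\qquad x_1w_i\ \ (1\le i\le d),\qquad x_1w_1^j\ \ (2\le j\le r-1).$$

Its dimension is $d+l+r-1$. Take any $\bar q$ with $\bar z\in\operatorname{int}Z$ as the origin of coordinates. Nearby, the Kuhn-Tucker condition is $\nabla_zL=0$. Let $P\in\mathcal L_{\max(r,3)}$ be any polynomial sufficiently close to

$$P_*=\tfrac13x_1^3+x_1\sum_{i\ge2}w_i^2+\tfrac12\sum_{i\ge2}x_i^2-\tfrac12|y|^2.$$

We shall modify $P$ so that proto-differentiability fails, changing its $r$-jet only by an element of $\mathcal U$.

First subtract a linear form in $z$ to obtain $\nabla_zP(0)=0$. Let $\hat z$ denote $z$ without $x_1$. The equations $\nabla_{\hat z}P=0$ determine a smooth function $\hat z(w,x_1)$ near the origin. The remaining equation is

$$\psi(w,x_1):=\partial_{x_1}P(w,x_1,\hat z(w,x_1))=0.$$

The Hessian of $\psi$ at $0$ depends continuously on $P$. For $P_*$ we have $\psi=|\xi|^2$, where $\xi=(x_1,w_2,\dots,w_d)$. Hence $\nabla^2_{\xi\xi}\psi(0)$ is positive definite.

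Adding a function $\chi(w,x_1)$ to the objective leaves $\hat z$ unchanged and adds $\partial_{x_1}\chi$ to $\psi$. Using multiples of $x_1^2$ and $x_1w_i$, arrange that $\nabla\psi(0)=0$. For small $w_1$, the function $\psi$ then has a unique minimizer $\xi(w_1)$ in a fixed small ball. This minimizer is smooth in $w_1$, with $\xi(0)=0$, and the minimum value $\psi_0(w_1)$ is $O(w_1^2)$.

Extend $\psi_0$ smoothly to $\mathbb R$, and add $x_1(\theta(w_1)-\psi_0(w_1))$ to the objective, with $\theta$ from Example 1. The $r$-jet again changes by an element of $\mathcal U$, and the minimum value of $\psi$ becomes $\theta(w_1)$. Near the origin, $\operatorname{gph}S$ now consists of those points of a smooth curve, parameterized by $w_1$, at which $w_1$ is $0$ or some $2^{-j}$.

Along $t=2^{-j}$ the dilations have a limit point with $w_1'=1$. Along $t=\frac34 2^{-j}$ they have none. So proto-differentiability fails.

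Any definable set as in (e) therefore projects onto a set with interior in $\mathbb R^{d+l}\times(\mathcal L_r/\mathcal U)$. Its codimension is at most $\dim\mathcal U$. □

Theorem 3 of [1] is recovered from (c) and Proposition 1 by taking $r=2$, $g$ free, and $(u,v,w)$ as the parameter. For an arbitrary parameterization, parts (a) and (b) with $r=3$ give the following replacement for its derivative formula.

**Corollary 1.** *Let $X$ and $Y$ be polyhedral, let $g$ be a fixed polynomial of degree at most two, and let $f,F$ be $\mathcal C^3$. Prescribe any 2-jet with $\bar q\in\operatorname{gph}S$. Unless $(\nabla^3_{ppp}L(\bar q),\nabla^2F(\bar p))$ lies in a thin semialgebraic set determined by that jet, $S$ is proto-differentiable at $\bar q$. In that case $S'(w')$ consists of those Kuhn-Tucker points of the first auxiliary problem for which the second has a Kuhn-Tucker point for some $w''$.*

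When $F$ and $g$ are definable, it is enough to vary the $r$th derivative of $f$. To see this, apply Proposition 3 to the systems in which only $f$ is replaced by its Taylor polynomial. Take $c$ to be the part of degree $r$ and $\gamma(q)=K[p;\nabla\alpha(p)]$, where $\alpha$ is now the remainder of $f$. Proto-differentiability at $\bar q$ follows for $c$ outside a thin set. Thus definable constraints that are degenerate by design, such as complementarity constraints, need not be disturbed.

Since the codimension grows with $r$, one can also treat all affine restrictions of the parameters at once.

**Corollary 2.** *Let $r=d^2+d+l+2$, and let the data be $\mathcal C^{r+1}$. For almost every $A\in\mathcal L_r$, the Kuhn-Tucker mapping for $\Lambda+A$, restricted to any affine subspace of $\mathbb R^d$, is proto-differentiable at every point of its graph.*

**Proof.** Consider a subspace $w=\bar w+Iw'$, with $I:\mathbb R^e\to\mathbb R^d$ linear and injective. Restriction sends $P$ to $P(Iw',z)$. This is a linear surjection onto the space $\mathcal L_r$ for $e$ parameters. By (b) at orders $2,\dots,r$, the polynomials with exceptional restriction have codimension at least $r-1$ for each fixed $(\bar q,I)$.

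The jets that are exceptional for some $e$ and $I$ thus form a definable set $B$ with

$$\dim B\le d+l+d^2+\dim\mathcal L_r-(r-1)<\dim\mathcal L_r.$$

Let $(\bar q,P_{\bar q})$ be the jet of the given data. Every $A$ for which the conclusion fails lies in the image of $B$ under the $\mathcal C^1$ mapping $(\bar q,P)\mapsto(P-P_{\bar q})(\cdot-\bar q)$. That image has measure zero. □

## 3. Stationary points and locally optimal solutions

Proposition 3 also applies when the multipliers are suppressed, and when local optimality replaces the first-order conditions. Let $g$ be fixed, so that $h$ is definable and $\nu=d+n$. Put $\varphi(w,x)=f(w,x)+h(F(w,x))+\delta_X(x)$ and

$$Q(w)=\{x\mid (x,y)\in S(w)\text{ for some }y\},$$
$$M(w)=\{x\mid\varphi(w,\cdot)\text{ has a finite local minimum at }x\}.$$

Write $\Phi=(f,F)$. Let $I_r$ be the space of ordinary $r$-jets $j^r\Phi(p)$, base point included.

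**Theorem 2.** *Let $g$ be fixed and $r\ge\nu+2$. There is a definable set $\Xi_r\subset I_r$, of codimension at least $\lfloor r/(\nu+2)\rfloor$, with the following property. If $\Phi$ is $\mathcal C^r$ and $j^r\Phi(\bar p)\notin\Xi_r$, then each of $Q$ and $M$ is proto-differentiable at $\bar p$ whenever its graph contains $\bar p$. The derivative depends only on $j^r\Phi(\bar p)$.*

**Proof.** *Step 1: definable conditions on jets.* Let $0\le k<s$. Write $I_s=I_{s-k-1}\times\mathcal V$, where $\mathcal V$ consists of the polynomial mappings with terms of degrees $s-k,\dots,s$. For definable $C\subset I_0\times I_k$, put

$$C_\Phi=\{p\mid(j^0\Phi(\bar p),j^k\Phi(p))\in C\}.$$

We claim that there is a definable $E\subset I_s$, with thin sections in $\mathcal V$, such that for $\mathcal C^s$ data with $j^s\Phi(\bar p)\notin E$ the sets $(C_\Phi-\bar p)/t$ converge to a limit determined by that jet.

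Center the coordinates at $\bar p$. For $p\ne0$ and a $\mathcal C^k$ mapping $R$, take $\mu(\xi)=p\cdot\xi/|p|^2$ as before. Let $V[p;R]$ be $\mu^{s-k}$ times the Taylor polynomial of degree $k$ of $R/\mu^{s-k}$ at $p$. Then

$$V[p;R]\in\mathcal V,\qquad j^k(V[p;R])(p)=j^kR(p).\tag{3.1}$$

Now let $R$ be $\Phi$ minus its Taylor polynomial of degree $s$. At $p$, the derivatives of order $i\le k$ of $R$ are $o(|p|^{s-i})$, and those of $\mu^{k-s}$ are $O(|p|^{-i})$. Expanded in powers of $\xi$, the Taylor polynomial of $R/\mu^{s-k}$ therefore has coefficients $o(|p|^{s-i})$ in degree $i$. The coefficients of $\mu^{s-k}$ are $O(|p|^{k-s})$, so $V[p;R]\to0$ as $p\to0$.

Thus $\gamma(p)=V[p;R]$, with $\gamma(0)=0$, is continuous. The claim follows from (3.1) and Proposition 3, applied to the sets $C_\Phi-\bar p$ for polynomial data.

The claim can be used successively with $s=k+1,2(k+1),\dots,j(k+1)$. The jets whose truncations are exceptional at all $j$ stages form a set of codimension at least $j$. The conclusion holds for all other jets.

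*Step 2: deciding local optimality.* Apply Step 1 with $k=0$ and $j=\nu+1$ to the condition that $w=\bar w$ and $\varphi(p)<\varphi(\bar p)$. The limit of the dilations is empty exactly when $\bar p\notin\operatorname{cl}C_\Phi$. Hence $\bar p\in\operatorname{gph}M$ exactly when $\varphi(\bar p)$ is finite and this limit is empty.

We obtain a definable set $U\subset I_{\nu+1}$, of codimension at least $\nu+1$, outside which local optimality depends only on the $(\nu+1)$-jet. Let $C^{\min}\subset I_{\nu+1}$ be the definable set of jets whose Taylor polynomial makes the base point locally optimal. Then

$$j^{\nu+1}\Phi(p)\notin U\quad\Longrightarrow\quad\big[\,p\in\operatorname{gph}M\iff j^{\nu+1}\Phi(p)\in C^{\min}\,\big].\tag{3.2}$$

*Step 3: conclusion.* Take $k=\nu+1$ and $k<s\le r$. Apply Step 1 to each of three definable conditions:

1. $x\in Q(w)$;
2. $j^k\Phi(p)\in C^{\min}$;
3. $p\ne\bar p$ and $j^k\Phi(p)\in U$.

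Take the union of the three exceptional sets. Add to it the $s$-jets whose Taylor polynomial satisfies condition 3 at some point.

The added set also has thin sections. Indeed, fix the $(s-k-1)$-jet, and let $P_c$ be the polynomial with component $c\in\mathcal V$. By (3.1), for each $p\ne\bar p$ the affine mapping $c\mapsto j^kP_c(p)$ is onto the jets based at $p$. The pairs $(p,c)$ satisfying condition 3 therefore form a set of dimension at most

$$\nu+\dim\mathcal V-\operatorname{codim}U<\dim\mathcal V.$$

Its projection to $\mathcal V$ is thin.

Suppose $j^s\Phi(\bar p)$ is outside the enlarged exceptional set. Condition 1 gives the assertion about $Q$. For condition 3, the limit of the dilations is empty for the Taylor polynomial, and hence for $\Phi$. So $j^k\Phi$ avoids $U$ on a punctured neighborhood of $\bar p$.

By (3.2), $\operatorname{gph}M$ is described on that punctured neighborhood by condition 2. If $\bar p\in\operatorname{gph}M$, its dilations therefore converge to the limit for condition 2 with the origin adjoined.

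Using $s=\nu+2,2(\nu+2),\dots$, as at the end of Step 1, gives $\Xi_r$ and its codimension. □

The sets $\Sigma_r$ may contain sufficient jets, so Theorem 1 does not characterize sufficiency. We also do not claim that the bounds are optimal for fixed $g$ or in Theorem 2.

The closest earlier results are those of Rockafellar [1], [4], Levy and Rockafellar [10], and Dontchev and Rockafellar [5]. They transfer proto-differentiability from $N_Z$ to $S$ by means of canonical or ample parameters. The sets and functions to which this transfer applies have since been greatly extended, through parabolic regularity by Mohammadi and Sarabi [11], and through definability as in Ouyang and Milzarek [12]. Thus Theorem 1(c) and the convergence assertion of Proposition 2 are essentially known. The contribution here concerns the critical jets, where the transfer breaks down.

For stationary points, Levy and Rockafellar [13] assume full amenability, which includes a constraint qualification, and retain the tilt parameter. Gfrerer and Mordukhovich [14] estimate and compute graphical derivatives under cone reducibility and Robinson stability. These results cover all data satisfying their hypotheses and give explicit formulas. Theorem 2 drops those hypotheses at the price of an exceptional set, and it covers local minimizers as well.

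Condition (1.3) is of the kind found in the theory of 2-regularity; see Izmailov and Solodov [15]. The genericity theorems of Kojima and Hirabayashi [16] and of Drusvyatskiy, Ioffe and Lewis [17] remove degeneracy by perturbing terms of low order. Theorem 1(b) retains any prescribed degeneracy up to order $r-1$.

The notions of a sufficient jet and of infinite codimension come from singularity theory, as does the principle that most extensions of a jet are sufficient. For smooth germs and their zero sets, see Thom [18], Tougeron [19], and Bochnak and Kuo [20]. Kuhn-Tucker systems add a nonsmooth set $\Omega$ and admit only perturbations of Lagrangian form, which the fixed-point argument in Proposition 3 accommodates. Finally, Grigoriev [21] and Le Gal [22] showed that generic restricted $\mathcal C^\infty$ functions generate o-minimal structures. That offers another route to generic proto-differentiability, but it does not supply the finite orders, codimension bounds or derivative formulas obtained here.
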